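# Equilibria in Circuit-Based Multi-Agent Systems: A Classification by Gate Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajasekaran and Vardi proposed describing concurrent multi-agent systems by Boolean circuits. For deterministic systems with reachability goals and pure strategies, they proved that realizability of a Nash equilibrium with prescribed winners is EXPTIME-complete and that verification is PSPACE-complete. We determine how far these lower bounds can be strengthened by restricting all circuits in the input to a fixed finite set of gates. For every such set, realizability is in L or is complete for one of NL, ⊕L, $\Sigma_2^p$, PSPACE and EXPTIME. Verification is in L or is complete for one of NL, ⊕L, DP and PSPACE. Realizability remains EXPTIME-hard with AND gates, OR gates and a single NOT gate. It is PSPACE-complete without that NOT gate, and $\Sigma_2^p$-complete with AND gates alone. If agents observe states instead of actions, the classification of realizability changes in one place: XOR gates give a coNP-complete problem instead of a ⊕L-complete one. Unless P = NP, this lower bound needs more than logarithmically many agents. Every other lower bound in the classification holds with two.

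## 1. Introduction

The complexity of reasoning about equilibria in a multi-agent system depends on how the system is written down. A table with a row for every joint action is exponential in the number of agents, so a polynomial-time reduction can afford very few of them. Lower bounds are therefore often proved for restricted systems and then paired with upper bounds for general ones. Rajasekaran and Vardi [RV26] call this mismatch the *model gap*. To remove it, they represent transitions, goals and strategies by circuits. In their model, realizability of a Nash equilibrium with a given set of winners is EXPTIME-complete, and verification of a given strategy profile is PSPACE-complete.

Both lower bounds place a Turing machine inside the transition circuit. They use two agents and one agent respectively, and further agents enter only as padding. For verification, [RV26] already suggests that the hardness comes from the circuits rather than from the agents. This leaves two questions. How weak can the circuits be before the lower bounds fail? Once they fail, is there any hardness that needs many agents?

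We answer both questions for every fixed set of gates. We also treat *hidden realizability*, where strategies see the states but not the actions. This is the convention of Bouyer, Brenguier, Markey and Ummels [BBMU15], which [RV26] contrasts with its own.

**Theorem 1.1.** *Let $B$ be a finite set of Boolean functions. Consider deterministic circuit-based systems with reachability goals and pure strategies, where every circuit in the input has gates from $B$. The complexity of the three problems is given by the first row that applies. Entries below the first row denote completeness.*

| Every function in $B$ is | Realizability | Hidden realizability | Verification |
|---|---|---|---|
| a function of at most one argument | in L | in L | in L |
| a disjunction of variables or a constant | NL | NL | NL |
| affine over $\mathbb F_2$ | ⊕L | **coNP** | ⊕L |
| a conjunction of variables or a constant | $\Sigma_2^p$ | $\Sigma_2^p$ | DP |
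| monotone | PSPACE | PSPACE | PSPACE |
| arbitrary | EXPTIME | EXPTIME | PSPACE |

*All lower bounds except the coNP bound hold with at most two agents. Hidden realizability for affine systems with logarithmically many agents is in P.*

The realizability and verification entries of the last row are the results of [RV26]. We sharpen the former by showing that one negation suffices (Theorem 4.10).

Classification by gate set uses Post's lattice [Pos41] and goes back to Lewis [Lew79]. For Boolean dynamical systems without agents, Kosub [Kos08] classified fixed-point existence, and Ogihara and Uchizawa [OU17, OU20] studied orbit problems for restricted update functions. Controllability of conjunctive networks is studied in [WME18]. The closest earlier lower bound with many agents is [BBMU15, Proposition 5.2], which gives PSPACE-hardness for hidden actions when transitions are described by Boolean formulas. We know of no earlier classification by gate set for equilibria in such systems.

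Several of our tools are borrowed: controlled invariant subspaces [BM69, WM70], the encoding of assignments by residues modulo primes [SM73], dual-rail circuits [Gol77], and sets of suspects [BBMU15]. The main new work lies in the affine and conjunctive rows.

Sections 2 and 3 set up the model. Sections 4 and 5 state and discuss the results, which together give Theorem 1.1. The proofs are collected in Section 6.

## 2. The Circuit-Based Model and Its Gate Sets

**Definition 2.1 (Circuit-based system [RV26]).** A system is a tuple $\mathcal G=\langle V,v_0,\Omega,(A_i)_{i\in\Omega},(G_i)_{i\in\Omega},\varphi\rangle$ with the following components.

1. $V$ is a set of $n$ Boolean state variables, and $v_0\in 2^V$ is the initial state.
2. $\Omega$ is a set of $k$ agents.
3. $A_i$ is the nonempty set of action variables of Agent $i$. These sets are disjoint, and $D$ is their union. A *decision* is an element of $2^D$.
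4. $G_i:2^V\to\{0,1\}$ is a circuit, the goal of Agent $i$.
5. $\varphi:2^V\times2^D\to2^V$ is a circuit, the transition function.

A decision sequence $d(0),d(1),\dots$ and a state $x(0)$ determine a *trace* by $x(t+1)=\varphi(x(t),d(t))$. The pairs $(x(t),d(t))$ form a *run*. Unless stated otherwise, $x(0)=v_0$. Agent $i$ *wins* if $G_i(x(t))=1$ for some $t\ge0$, and *loses* otherwise.

**Definition 2.2.** A *$B$-circuit* has gates from $B$ and unbounded fan-out. Its outputs may be attached to gates or directly to inputs. A *$B$-system* is a system whose transition function and goals are $B$-circuits.

**Observation 2.3.** Constants are free, since we can add two state variables that start at 0 and 1 and copy themselves. The same applies to the transducers defined below. A gate can also be replaced by a fixed circuit computing it. Up to logspace reductions, our problems therefore depend only on the clone generated by $B\cup\{0,1\}$.

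Exactly seven clones contain both constants [Pos41, BCRV03]. Together with the constants, they are generated by
$$\emptyset,\quad\{\neg\},\quad\{\vee\},\quad\{\oplus\},\quad\{\wedge\},\quad\{\wedge,\vee\},\quad\{\wedge,\vee,\neg\}.$$
It suffices to treat these gate sets. We call the systems *unary* in the first two cases, and *disjunctive*, *affine*, *conjunctive*, *monotone* and *general* in the others. In upper bounds we assume that constants have been replaced by state variables.

In a disjunctive or conjunctive system, each update and each goal is a disjunction or a conjunction of variables, respectively. The *dependency graph* has vertex set $V\cup D$, with an edge $u\to v$ when $u$ occurs in the update of $v$.

## 3. Strategies, Equilibria and Decision Problems

**Definition 3.1.** A *strategy* for Agent $i$ is a function $(2^D)^*\to2^{A_i}$. A *state-based strategy* is a function $(2^V)^+\to2^{A_i}$. Decisions determine states, so the second notion is a special case of the first. A *profile* has one strategy per agent, and the trace it generates is its *primary trace*.

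**Definition 3.2.** Let $W\subseteq\Omega$, and call the members of $\overline W=\Omega\setminus W$ *losers*. A profile is a *$W$-NE* if exactly the agents in $W$ win on its primary trace and no loser can win by changing only its own strategy.

Since play is deterministic, a deviation amounts to a sequence of actions. Every such sequence is produced by a state-based strategy, so the deviator's observations do not matter.

A *circuit-based transducer* [RV26] for Agent $i$ has its own state variables $S_i$, an initial state, an update circuit $2^{S_i}\times2^D\to2^{S_i}$ and an output circuit $2^{S_i}\to2^{A_i}$.

**Decision Problem (Realizability).** Given a $B$-system and $W$, is there a $W$-NE?

**Decision Problem (Hidden Realizability).** Given a $B$-system and $W$, is there a $W$-NE of state-based strategies?

**Decision Problem (Verification).** Given a $B$-system, $W$, and a profile of transducers made of $B$-circuits, is the profile a $W$-NE?

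The realizability problems do not restrict the memory or the gates of the strategies. Hardness is under many-one reductions, computed in logarithmic space for NL and ⊕L and in polynomial time otherwise. The class DP consists of the intersections of an NP language with a coNP language. We use that $\mathrm L^{\mathrm{NL}}=\mathrm{NL}$ [Imm88, Sze88], that solvability of linear systems over $\mathbb F_2$ is in ⊕L [BDHM92], and that $\mathrm L^{\oplus\mathrm L}=\oplus\mathrm L$ [HRV00].

**Observation 3.3.** Call a system *autonomous* if $\varphi$ ignores the decision. Such a system has only one trace. If exactly the agents in $W$ win on it, every profile is a $W$-NE, and otherwise none is. A lower bound using autonomous systems thus applies to all three problems, with constant strategies as the input profile for verification.

## 4. The Complexity of Realizability

### 4.1. Unary and Disjunctive Systems

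In these systems, an agent wins either because of the initial state or because some action literal is true at least once. The timing of actions plays no role.

**Theorem 4.1.** *Both realizability problems are in L for unary systems and NL-complete for disjunctive systems.*

### 4.2. Affine Systems

#### 4.2.1. Upper Bound

With constants stored in the state, we can write $\varphi(x,d)=Mx+Nd$ and $G_i(x)=c_ix$ over $\mathbb F_2$. The changes that Agent $j$ can make to the next state form the subspace
$$E_j=\{Nd: d\text{ vanishes outside }A_j\}.$$
For $P\subseteq\Omega$, let $K_P$ be the set of states from which some decision sequence makes every agent in $P$ lose. The sum of two runs is a run, so $K_P$ is also a subspace.

**Lemma 4.2.** *An affine system has a $W$-NE iff conditions (A) and (B) below hold. It has a state-based $W$-NE iff (A) and (C) hold.*

- *(A) On some decision sequence, exactly the agents in $W$ win.*
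- *(B) $E_j\subseteq K_{\{j\}}$ for every $j\in\overline W$.*
- *(C) $\bigcap_{j\in P}E_j\subseteq K_P$ for every nonempty $P\subseteq\overline W$.*

Condition (A) looks like a satisfiability problem with one clause per winner. However, the winners can be served one after another by adding delayed runs, so each can be tested separately.

**Theorem 4.3.** *For affine systems, realizability is in ⊕L. Hidden realizability is in coNP and is decidable in time $2^\kappa\cdot\mathrm{poly}(|\mathcal G|)$, where $\kappa$ is the number of losers $j$ with $E_j\ne\{0\}$.*

#### 4.2.2. Lower Bound

Condition (C) ranges over all sets of agents that could have caused the same disturbance. We encode truth assignments as disturbances and literal occurrences as agents.

**Theorem 4.4.** *For affine systems, realizability is ⊕L-hard. Hidden realizability is coNP-hard, even for $W=\emptyset$ and for systems that have an $\emptyset$-NE when actions are visible.*

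### 4.3. Monotone Systems

#### 4.3.1. Upper Bound

In a monotone system, the best deviation sets all of the deviator's variables to 1. The best punishment sets all other action variables to 0. The two-player game between deviator and punishers therefore collapses to one trace.

Let $e_j$ be the decision that is 1 exactly on $A_j$. A state is *$j$-safe* if Agent $j$ loses from it under the sequence $e_j,e_j,\dots$. A pair $(x,d)$ is *stable* if, for every loser $j$, we have $G_j(x)=0$ and the state $\varphi(x,d\vee e_j)$ is $j$-safe. Both properties are downward closed in the coordinatewise order.

**Lemma 4.5.** *For a monotone system, the following are equivalent.*

1. *There is a $W$-NE.*
2. *There is a state-based $W$-NE.*
3. *There is a run $(x(0),d(0)),\dots,(x(T),d(T))$ of stable pairs, with $T<2^{n+k}$, on which every agent in $W$ wins.*

#### 4.3.2. Lower Bound

A monotone system can still simulate a deterministic Turing machine by storing each bit together with its complement.

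**Theorem 4.6.** *Both realizability problems are PSPACE-complete for monotone systems.*

### 4.4. Conjunctive Systems

#### 4.4.1. Upper Bound

The run in Lemma 4.5 may be exponentially long. In a conjunctive system, there is a least decision sequence that lets the winners win at given times. Polynomially many of its zeros suffice to reconstruct any state of its run.

**Theorem 4.7.** *Both realizability problems are in $\Sigma_2^p$ for conjunctive systems.*

#### 4.4.2. Lower Bound

We let the time at which one agent wins encode an existential assignment. The times at which a second agent must be blocked encode the universal assignments. AND gates cannot switch an input off, so the reduction must also make actions at unintended times useless.

**Theorem 4.8.** *Both realizability problems are $\Sigma_2^p$-hard for conjunctive systems with two agents.*

### 4.5. General Systems

#### 4.5.1. Upper Bound

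For visible actions the following bound is in [RV26]. For hidden actions we apply the suspect construction of [BBMU15].

**Theorem 4.9.** *Both realizability problems are in EXPTIME for general systems.*

#### 4.5.2. Lower Bound

Once the state stores complements, negation is needed only to read the actions. These can be read one bit at a time.

**Theorem 4.10.** *Both realizability problems are EXPTIME-hard for $\{\wedge,\vee,\neg\}$-systems with two agents, one action variable per agent, and one $\neg$ gate in the entire system.*

### 4.6. Discussion

Theorems 4.6 and 4.10 locate the limit of the realizability lower bound of [RV26]. It holds with one negation. Unless PSPACE = EXPTIME, it fails with none, and it fails for every gate set that is not functionally complete together with the constants.

The classification also bears on the model gap. In [RV26], a reduction is regarded as robust if it can be padded with polynomially many agents that do not affect the transitions. One can ask for more, namely that the agents be necessary. The coNP bound of Theorem 4.4 has this property. A padding agent has $E_j=\{0\}$ and does not count towards $\kappa$. By Theorem 4.3, no padding of systems with logarithmically many agents can give that bound unless P = NP. No other completeness entry of Theorem 1.1 has this property, because two agents already suffice there.

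## 5. The Complexity of Verification

### 5.1. Upper Bound

Wiring the transducers into the system gives another system over the same gates. Verification then becomes one reachability or non-reachability query per agent.

**Theorem 5.1.** *When the system and the transducers use the same gate set, verification is in L, NL, ⊕L and DP in the unary, disjunctive, affine and conjunctive cases, respectively. It is in PSPACE in the monotone and general cases.*

### 5.2. Lower Bound

**Theorem 5.2.** *Verification is hard for NL, ⊕L, DP and PSPACE in the disjunctive, affine, conjunctive and monotone cases, respectively. These bounds hold for autonomous systems with at most two agents and constant strategies.*

### 5.3. Discussion

The verification lower bound of [RV26] survives the removal of all negations. For monotone systems, deciding whether an equilibrium exists is thus no harder than checking a given one. For conjunctive systems, the two problems separate again unless the polynomial hierarchy collapses.

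## 6. Details, Constructions, and Proofs

### 6.1. Unary and Disjunctive Systems

*Proof of Theorem 4.1.* For each agent $i$ we find a bit $f_i$ and a set $\Lambda_i$ of literals over $D$ with the following property: Agent $i$ wins iff $f_i=1$ or some literal of $\Lambda_i$ is true in some decision.

In a disjunctive system, set $f_i=1$ iff an initially true variable has a walk, possibly of length 0, to a variable of $G_i$. Let $\Lambda_i$ consist of the action variables with a walk to a variable of $G_i$. These are reachability queries in the wiring of the circuits, so they are in NL.

In a unary system, let $\ell_0$ be the literal computed by $G_i$. While $\ell_t$ is a state literal, obtain $\ell_{t+1}$ by substituting the update of its variable. If an action literal $\ell_r$ appears, then $G_i(x(t))=\ell_r(d(t-r))$ for all $t\ge r$, and we set $\Lambda_i=\{\ell_r\}$. Otherwise the sequence repeats within $2n$ steps, and we set $\Lambda_i=\emptyset$. In both cases, $f_i=1$ iff one of the state literals in the sequence is true in $v_0$. This takes logarithmic space.

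Put $\Lambda=\bigcup_{j\in\overline W}\Lambda_j$. The following conditions are necessary for a $W$-NE.

1. Every loser $j$ has $f_j=0$, and $\Lambda_j$ contains no literal over $A_j$.
2. $\Lambda$ contains no complementary pair.
3. Every $i\in W$ has $f_i=1$ or $\Lambda_i\not\subseteq\Lambda$.

Suppose they hold. Let the agents, regardless of what they observe, keep all literals of $\Lambda$ false and alternate every other action variable between 0 and 1. Each literal outside $\Lambda$ is then true at some time, so exactly the agents in $W$ win. By condition 1, no deviation helps a loser. This profile is state-based, and testing the conditions gives both upper bounds.

For hardness, evaluating $\{\vee\}$-circuits is NL-hard, since it expresses reachability in acyclic graphs. Use an autonomous one-agent system whose state permanently holds the input of the circuit. Let the goal be the circuit, and let $W=\Omega$. ∎

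### 6.2. Equilibria of Affine Systems

*Proof of Lemma 4.2.* **Necessity.** Let $\pi$ be a $W$-NE with primary trace $x$. Condition (A) is immediate. Let $P\subseteq\overline W$ be nonempty, let $w\in\bigcap_{j\in P}E_j$, and assume that $|P|=1$ or that $\pi$ is state-based.

Each $j\in P$ can change its first action so that the next state is $x(1)+w$, and follow $\pi_j$ afterwards. Under our assumption, these deviations all produce the same trace. None is profitable, so $x(1)+w\in K_P$. The primary trace shows that $x(1)\in K_P$. Hence $w\in K_P$.

**Sufficiency of (A) and (C).** Let $\bar d$ be a sequence as in (A), with trace $\bar x$. For a state $w$, put
$$S(w)=\{j\in\overline W:w\in E_j\}.$$
Then $w\in K_{S(w)}$, by (C) if $S(w)\neq\emptyset$ and trivially otherwise. Fix a decision sequence $q^w$ that witnesses this, and let $z^w$ be its trace from $w$. Take $q^0$ to be the zero sequence.

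From the observed states $x(0),\dots,x(t)$, every agent can compute prescribed decisions $u$ and discrepancies $w$ by the recursion
$$u(t)=\bar d(t)+\sum_{s<t}q^{w(s)}(t-s-1),\qquad w(s)=x(s+1)+Mx(s)+Nu(s).$$
Each agent plays its part of $u(t)$. Since $x(t+1)=Mx(t)+Nu(t)+w(t)$ and $z^w(0)=w$, induction gives
$$x(t)=\bar x(t)+\sum_{s<t}z^{w(s)}(t-s-1).\tag{1}$$

If nobody deviates, all discrepancies vanish and the trace is $\bar x$. If only the loser $j$ deviates, every $w(s)$ lies in $E_j$, so $j\in S(w(s))$. Then $c_j$ vanishes on every summand of (1), and $j$ loses.

**Sufficiency of (A) and (B).** The agents follow $\bar d$ until someone departs from it. If the first departure is by a single loser $j$, they all see this. They then use the recursion above, with the sequences $q^w$ chosen for $S(w)\cap\{j\}$ in place of $S(w)$. Condition (B) supplies these sequences. The discrepancies before the departure are zero, so (1) holds at all times and $j$ loses. After any other kind of departure, play is arbitrary. ∎

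### 6.3. The Affine Upper Bounds

*Proof of Theorem 4.3.* Let $\mathcal P$ be the set of decision sequences on which all losers lose.

**Step 1: (A) holds iff $\mathcal P\ne\emptyset$ and each $i\in W$ wins on some member of $\mathcal P$.** Only the "if" direction needs proof. Suppose that $i\in W$ loses on $d\in\mathcal P$, and choose $d'\in\mathcal P$ on which $i$ wins.

Started from the zero state, the sequence $d+d'$ produces the sum of the two traces. On this sum, $i$ wins and every loser loses. Choose $T$ so that all agents who win on $d$ have won by time $T$. Let $q$ consist of $T$ zero decisions followed by $d+d'$.

The trace of $d+q$ from $v_0$ agrees with that of $d$ through time $T$, so the previous winners still win. By linearity, $d+q\in\mathcal P$ and $i$ now wins too. Repeating this at most $|W|$ times gives (A).

**Step 2: membership in $K_P$ is decided within $n$ steps.** Let $K^r$ be the subspace of states from which the goals of $P$ can be kept false at times $0,\dots,r$. Then
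$$K^{r+1}=\{x\in K^0: Mx+Nd\in K^r\text{ for some }d\}.$$
This chain decreases and is constant from its first repetition on. Hence $K^n=K^{n+1}$. Every state of $K^n$ thus has a successor in $K^n$, and $K_P=K^n$.

**Step 3: an agent who wins on a member of $\mathcal P$ wins by time $n$ on some member of $\mathcal P$.** Write $K=K_{\overline W}$, and note that $v_0\in K$. Every state of $K$ has a successor in $K$. Choosing suitable decisions on a basis gives a linear map $R:K\to2^D$ such that $F=M+NR$ maps $K$ into itself. Put $U=K\cap\operatorname{im}N$.

The traces of members of $\mathcal P$ are exactly the traces that stay in $K$. These are the sequences with $x(0)=v_0$ and $x(t+1)\in Fx(t)+U$. Their possible states at time $t$ form the set
$$F^tv_0+\sum_{s<t}F^sU.$$
If $c_i$ vanishes on this set for all $t\le n$, then $c_iF^tv_0=0$ and $c_iF^tU=\{0\}$ for all $t<n$. By the Cayley–Hamilton theorem, the same holds for all $t$. Agent $i$ then wins on no member of $\mathcal P$.

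**Step 4: the algorithms.** By Steps 1–3, conditions (A) and (B) amount to the following tests.

- The state $v_0$ lies in $K_{\overline W}$.
- For each $i\in W$, there are a time $t\le n$ and a run of $2n$ steps on which $G_i(x(t))=1$ and all losers' goals stay false.
- For each loser $j$ and each unit decision $d$ supported in $A_j$, the state $\varphi(0,d)$ lies in $K_{\{j\}}$.

For fixed $i,t,j,d$, each test asks whether a linear system is solvable. The system has one unknown per wire of the circuits, unrolled for $O(n)$ steps, and can be written down in logarithmic space. Realizability is therefore in $\mathrm L^{\oplus\mathrm L}=\oplus\mathrm L$.

For a given $P$, Gaussian elimination computes $K_P$ and $\bigcap_{j\in P}E_j$ in polynomial time. Hence (C) is a coNP condition. It holds trivially when $P$ contains an agent with $E_j=\{0\}$, which leaves at most $2^\kappa$ sets to test. ∎

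### 6.4. The Affine Lower Bounds

*Proof of Theorem 4.4.* Evaluating $\{\oplus\}$-circuits is ⊕L-hard, since it expresses the parity of the number of paths between two vertices of an acyclic graph. The autonomous system of Section 6.1 gives the first claim.

For the second, let $\psi$ be a CNF formula with variables $X_1,\dots,X_r$ and nonempty clauses $C_1,\dots,C_m$, where $m\ge2$. Associate with each literal a hyperplane in the space of vectors $w=(w_0,\dots,w_r)$:
$$H_{X_i}=\{w:w_i=w_0\},\qquad H_{\neg X_i}=\{w:w_i=0\}.$$
When $w_0=1$, we have $w\in H_\lambda$ iff the assignment $(w_1,\dots,w_r)$ satisfies $\lambda$.

The state is a pair $(w,y)\in\mathbb F_2^{r+1}\times\mathbb F_2^m$, initially zero. For each literal $\lambda$ of each clause $C_h$ there is an agent $(h,\lambda)$ with goal $y_h$. Its $r$ action bits linearly parametrize $H_\lambda$. One further agent $\star$ has goal 0 and action bits $z_1,\dots,z_m$.

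The next value of $w$ is the sum of the vectors chosen by the agents $(h,\lambda)$. The next value of $y$ is given by
$$y_h'=z_h+z_{h+1}\quad(h<m),\qquad y_m'=z_m+z_1+w_0.$$
Let $W=\emptyset$. The zero sequence witnesses (A).

We have $E_{(h,\lambda)}=H_\lambda\times\{0\}$ and $E_\star\subseteq\{0\}\times\mathbb F_2^m$. Condition (C) holds for every $P$ containing $\star$. Indeed, either $P=\{\star\}$ and $K_P$ is the whole space, or the intersection in (C) is $\{0\}$.

Now let $\star\notin P$. We claim that $(w,0)\notin K_P$ iff $w_0=1$ and $P$ contains an agent of every clause.

- If $w_0=0$, the zero decision leads to the zero state.
- If $P$ contains no agent of clause $h$, choose $z$ so that $y'_g=0$ for all $g\ne h$. This is possible because these $m-1$ equations form a path on the unknowns. Set all other actions to zero. One further zero decision leads to the zero state, and no goal of $P$ is met on the way.
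- If $w_0=1$ and $P$ meets every clause, then $\sum_hy'_h=1$ under every decision. Some agent of $P$ therefore wins.

Thus (C) fails iff some $w$ with $w_0=1$ lies in $H_\lambda$ for at least one literal $\lambda$ of every clause. This says that $\psi$ is satisfiable. By Lemma 4.2, a state-based $\emptyset$-NE exists iff $\psi$ is unsatisfiable. Since $m\ge2$, condition (B) always holds. ∎

### 6.5. Monotone Systems

*Proof of Lemma 4.5.* Clearly (2) implies (1).

Assume (1), and take the primary run up to a time by which all of $W$ has won. A loser $j$ may deviate by playing all ones from any time $s$ on. The decision at time $s$ is then $d(s)\vee e_j$, and every later decision is at least $e_j$. Since $j$ still loses, monotonicity shows that $\varphi(x(s),d(s)\vee e_j)$ is $j$-safe. All pairs of the run are therefore stable.

Label each time by its state and the set of agents who have won so far. If two times have the same label, cut out the segment between them. This leaves at most $2^{n+k}$ pairs and proves (3).

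Assume (3). If $(x,d)$ is stable, then $\varphi(x,d)$ is $j$-safe for every loser $j$, by downward closure. This says exactly that $(\varphi(x,d),0)$ is stable. Appending zero decisions therefore gives an infinite stable run, on which exactly the agents in $W$ win.

Let the agents follow this run while the observed states agree with it, and play zeros forever once they disagree. Suppose that the loser $j$ deviates. If the states always agree with the run, $j$ loses. Otherwise, let $s+1$ be the first time they disagree. The state at that time is at most $\varphi(x(s),d(s)\vee e_j)$, and every later decision is at most $e_j$. By stability and monotonicity, $j$ loses. This proves (2). ∎

*Proof of Theorem 4.6.* We can test $j$-safety in polynomial space by simulating $2^n$ steps. The run of Lemma 4.5 can be guessed one pair at a time, so both problems are in NPSPACE = PSPACE.

For hardness, take a deterministic polynomial-space Turing machine and an input. Build an autonomous one-agent system whose states encode configurations, whose transition circuit performs one step, and whose goal recognizes acceptance. Let $W=\Omega$.

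Now apply the *dual-rail* transformation [Gol77]. Represent every state variable and wire $u$ by the pair $(u,\neg u)$. Implement negation by swapping the pair, and implement $\wedge$ and $\vee$ by De Morgan's laws. The resulting system is monotone and autonomous, and its agent wins iff the machine accepts. ∎

### 6.6. The Conjunctive Upper Bound

Write $u\xrightarrow{\delta}v$ if the dependency graph has a walk of length exactly $\delta$ from $u$ to $v$. For $\delta$ in binary, repeated squaring of the adjacency matrix decides this in polynomial time. Induction on $t$ gives the following rule.

> $(*)$ The variable $v$ is 0 at time $t$ iff either $u\xrightarrow{t}v$ for some initially false state variable $u$, or $a\xrightarrow{t-r}v$ for some $a\in D$ and $r<t$ with $d_a(r)=0$.

*Proof of Theorem 4.7.* Given times $(t_i)_{i\in W}$, let $T$ be their maximum, or 0 if $W=\emptyset$. Define a decision sequence $d^*$ by setting $d^*_a(r)=1$ iff $a\xrightarrow{t_i-r}v$ for some $i\in W$ with $t_i>r$ and some variable $v$ of $G_i$. Each $d^*(r)$ is computable in polynomial time. Let $x^*$ be the trace of $d^*$.

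We claim that condition (3) of Lemma 4.5 holds iff there are times $t_i<2^{n+k}$ such that:

- (i) for each $i\in W$, no initially false variable has a walk of length $t_i$ to a variable of $G_i$;
- (ii) the pair $(x^*(s),d^*(s))$ is stable for all $s\le T$.

If (i) and (ii) hold, then each $i\in W$ wins at time $t_i$ by $(*)$, which gives (3). Conversely, take a run as in (3) and let $t_i$ be a time at which $i$ wins. Rule $(*)$ gives (i), and it gives $d^*(s)\le d(s)$ for $s\le T$. Hence $x^*(s)\le x(s)$, and (ii) follows by downward closure.

It remains to compute $x^*(s)$, since $(*)$ ranges over exponentially many times $r$. Call $(a,r)$ a *zero* if $r\le T$ and $d^*_a(r)=0$. For a set $Z$ of zeros, define $x^Z(s)$ by rule $(*)$, using only the zeros that lie in $Z$ or have $r\ge s-n$. This state is computable in polynomial time from $Z$, $s$ and the $t_i$. It always satisfies $x^Z(s)\ge x^*(s)$.

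Let $Z_0$ contain the earliest zero $(a,r)$, if there is one, for each $a\in D$, each modulus $1\le p\le n$ and each residue of $r$ modulo $p$. Then $|Z_0|\le|D|n^2$. We show that $x^{Z_0}(s)=x^*(s)$ for all $s\le T$.

Suppose that $(a,r)$ is a zero with $s-r>n$ and $a\xrightarrow{s-r}v$. The walk repeats a state variable, so it contains a cycle of some length $p\le n$. The set $Z_0$ contains a zero $(a,r')$ with $r'\le r$ and $r'\equiv r\pmod p$. Going round the cycle $(r-r')/p$ more times gives $a\xrightarrow{s-r'}v$. Hence $v$ is 0 in $x^{Z_0}(s)$, as required.

The algorithm guesses the times $t_i$ and a set $Z$ of at most $|D|n^2$ pairs. It checks (i) and checks that $Z$ consists of zeros. Then, universally for all losers $j$, all $s\le T$ and all $m<2^n$, it checks that $G_j$ is false in two states:

- the state $x^Z(s)$;
- the state reached from $\varphi(x^Z(s),d^*(s)\vee e_j)$ by $m$ steps under $e_j$.

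The second state is computed by repeated squaring, treating the constant action variables as state variables that copy themselves. A trace under a constant decision visits all of its states within its first $2^n$ positions. The universal checks therefore say that all pairs $(x^Z(s),d^*(s))$ are stable.

This implies (ii), because $x^Z\ge x^*$. For $Z=Z_0$ it is equivalent to (ii). ∎

### 6.7. The Conjunctive Lower Bound

We use two gadgets, each specified by a modulus $m$ and a set $S$ of residues. Both consist of variables $b_h$, for $h\in\mathbb Z_m$, with updates $b'_h=b_{h-1}$. Both add $\bigwedge_{h\in S}b_h$ to a goal. A gadget *blocks* time $t$ if this conjunction is 0 at time $t$.

- In a *fixed ring*, only $b_0$ is initially 0. It blocks $t$ iff $t\bmod m\in S$.
- In a *ring controlled by $a\in D$*, all variables are initially 1, and $a$ is conjoined to the update of $b_1$. It blocks $t$ iff $d_a(r)=0$ and $(t-r)\bmod m\in S$ for some $r<t$.

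Time 0 alone can be blocked by a variable that starts at 0 and is updated to 1.

*Proof of Theorem 4.8.* Deciding $\exists X\,\forall Y\,\psi$, with $\psi$ in 3-DNF, is $\Sigma_2^p$-complete [Sto76]. Let $\ell=|X|+|Y|$, and assign the first $\ell$ primes to the variables. An integer encodes the assignment that makes a variable true iff its prime does not divide the integer.

Let $\alpha$ and $\beta$ be the products of the primes of $X$ and of $Y$. Let $\gamma$ be the product of the next $\ell$ primes, so that $\gamma>\alpha\beta$. Split each term as $C=C_X\wedge C_Y$, and let $\alpha_C$ and $\beta_C$ be the products of the primes occurring in the two parts. Define two properties of an integer $\delta$:
$$\mathrm{Pass}_C(\delta):\ \beta_C\mid\delta\ \text{ and }\ \delta\models C_X,\qquad\quad \mathrm{Hit}_C(\delta):\ \alpha_C\mid\delta\ \text{ and }\ \delta\models C_Y.$$
Both depend only on $\delta$ modulo $\alpha_C\beta_C$. This modulus is a product of at most three of the primes, so it is polynomially bounded.

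Agent 0 owns a variable $a_C$ for each term $C$. Agent 1 owns one unused variable. Fixed rings for the individual primes, two controlled rings per term, and the gadget for time 0 give goals with the following behavior.

- $G_0$ is true at time $t$ iff $t$ is a positive multiple of $\beta\gamma$, and $\mathrm{Pass}_C(t-r)$ holds whenever $a_C$ is 0 at a time $r<t$.
- $G_1$ is true at time $t$ iff $t$ is a positive multiple of $\alpha$, and $\mathrm{Hit}_C(t-r)$ fails whenever $a_C$ is 0 at a time $r<t$.

Let $W=\{0\}$. Agent 1 has no influence on the state. Hence a $W$-NE of either kind exists iff some decision sequence makes Agent 0 win and Agent 1 lose.

**Suppose that the formula is true**, with witness $\xi$ for $X$. By the Chinese remainder theorem, some positive multiple $t_0$ of $\beta\gamma$ encodes $\xi$ on $X$. At time 0, set $a_C=0$ exactly for the terms with $\xi\models C_X$. Afterwards play all ones. For each of these terms, $\mathrm{Pass}_C(t_0)$ holds, so Agent 0 wins at time $t_0$.

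Let $t$ be a positive multiple of $\alpha$, and let $\eta$ be the assignment it encodes on $Y$. Some term $C$ is true under $(\xi,\eta)$. For this term, $a_C$ is 0 at time 0 and $\mathrm{Hit}_C(t)$ holds. Hence Agent 1 loses.

**Suppose that Agent 0 wins at time $t_0$ and Agent 1 loses.** Let $\xi$ be the assignment that $t_0$ encodes on $X$, and let $\eta$ be any assignment to $Y$. Choose a multiple $t$ of $\alpha$, with $1\le t\le\alpha\beta$, that encodes $\eta$ on $Y$.

Since $G_1$ is false at time $t$, some $a_C$ is 0 at a time $r<t$ with $\mathrm{Hit}_C(t-r)$. We have $r<\alpha\beta<\gamma\le t_0$, so $\mathrm{Pass}_C(t_0-r)$ holds as well.

As $\alpha_C$ divides both $t$ and $t-r$, it divides $r$. As $\beta_C$ divides both $t_0$ and $t_0-r$, it also divides $r$. Subtracting $r$ therefore changes the value of no variable of $C$. It follows that $t_0\models C_X$ and $t\models C_Y$, so $(\xi,\eta)$ satisfies $\psi$. Since $\eta$ was arbitrary, the formula is true. ∎

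### 6.8. General Systems

*Proof of Theorem 4.9.* Only hidden realizability needs an argument. Let $\mathrm{Susp}(x,d,x')$ be the set of losers $j$ for which some decision that agrees with $d$ outside $A_j$ leads from $x$ to $x'$.

Let $\mathcal S$ be a set of pairs $(x,P)$ with $P\subseteq\overline W$. Call $d$ *$\mathcal S$-good at $(x,P)$* if $G_j(x)=0$ for all $j\in P$, and
$$(x',\,P\cap\mathrm{Susp}(x,d,x'))\in\mathcal S\quad\text{for every state }x'.$$
Let $\mathcal S^*$ be the largest set each of whose members has an $\mathcal S^*$-good decision. Iterated deletion computes it in exponential time.

We claim that a state-based $W$-NE exists iff there is an infinite run on which all of $W$ wins and each $d(t)$ is $\mathcal S^*$-good at $(x(t),\overline W)$. Such a run can be sought in exponential time, by a graph search that tracks the state and the agents who have won.

Let $\pi$ be a state-based $W$-NE. For a sequence $h$ of states from $v_0$ to $x$, let $P(h)$ be the set of losers who can produce $h$ while all other agents follow $\pi$. Then
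$$P(hx')=P(h)\cap\mathrm{Susp}(x,\pi(h),x').\tag{2}$$
Let $\mathcal S$ be the set of all pairs $(x,P(h))$. No deviation is profitable, so $\pi(h)$ is $\mathcal S$-good at $(x,P(h))$. Hence $\mathcal S\subseteq\mathcal S^*$. Along the primary trace $P(h)=\overline W$, so the primary run is as required.

Conversely, given such a run, let the agents maintain a set $P$ by rule (2), starting from $\overline W$. They follow the run while the states agree with it. Afterwards they play a fixed $\mathcal S^*$-good decision for the current pair. A deviating loser never leaves $P$, so its goal is never met. ∎

*Proof of Theorem 4.10.* By [RV26, Lemma 4.5 and Theorem 4.6], the existence of an $\emptyset$-NE is EXPTIME-hard for two-agent systems in which Agent 1 has goal 0.

In any such system, an $\emptyset$-NE exists iff Agent 1 has a strategy that keeps $G_0$ false against every action sequence of Agent 0. Equivalently, Agent 1 wins the turn-based safety game in which it announces its action first in each round. Safety games are positionally determined, so this strategy can be taken to be state-based. The two realizability problems thus agree on these systems.

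Given such a system, put $\ell=|A_1|+|A_0|$. The new system has one action bit $b_i$ for each Agent $i$. Its state consists of a dual-rail copy of $V$, a dual-rail register for each old action variable, and a ring of $\ell+1$ phase variables containing a single 1. Any set of phases is recognized by a disjunction of phase variables, so choosing an update by phase needs no negation.

Agent 1 is active in the first $|A_1|$ phases and Agent 0 in the next $|A_0|$. Put
$$b=(\mathrm{active}_1\wedge b_1)\vee(\mathrm{active}_0\wedge b_0).$$
The only negation gate computes $\neg b$. In each of the first $\ell$ phases, the pair $(b,\neg b)$ is written into the next register of the active agent. In the last phase, the copy of $V$ is updated by the dual-rail version of $\varphi$. Otherwise the registers and the copy of $V$ keep their values. Agent 0's goal is the positive rail of $G_0$, and Agent 1's goal is 0.

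One round of the old safety game corresponds to $\ell+1$ rounds of the new one. Agent 1 fixes its whole action before any bit of Agent 0's action is read, and inactive bits have no effect. Either agent can therefore copy a winning strategy from the old game to the new one. By determinacy, the two games have the same winner. ∎

### 6.9. Verification

*Proof of Theorem 5.1.* Wire the transducers' outputs into $\varphi$ and into the transducers' update circuits. This gives an autonomous system $\mathcal H$ over the same gates. For each loser $j$, build $\mathcal H_j$ in the same way, but leave the variables $A_j$ as free inputs. These systems can be built in logarithmic space.

The profile is a $W$-NE iff each $i\in W$ wins in $\mathcal H$ and no loser $j$ wins on any decision sequence in $\mathcal H_j$. The second condition includes the case in which $j$ does not deviate.

Whether an agent wins on some decision sequence is an instance of one-agent realizability with $W=\Omega$. Theorems 4.1 and 4.3, together with the closure properties in Section 3, give the bounds L, NL and ⊕L.

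In the conjunctive case this question is in NP. By $(*)$, it suffices to guess $t<2^{n'}$, where $n'$ is the number of state variables, and check that no initially false variable has a walk of length $t$ to a goal variable. The winners' conditions together form an NP condition and the losers' conditions a coNP condition, so verification is in DP.

The PSPACE bound for general systems, and hence for monotone ones, is [RV26, Theorem 5.6]. ∎

*Proof of Theorem 5.2.* The NL, ⊕L and PSPACE lower bounds in Sections 6.1, 6.4 and 6.5 use autonomous one-agent systems, so Observation 3.3 applies.

For DP, take 3-CNF formulas $\psi_0$ and $\psi_1$. Deciding whether $\psi_0$ is satisfiable and $\psi_1$ is unsatisfiable is DP-complete [PY84]. Encode assignments by integers as in Section 6.7. For each clause of $\psi_i$, add to $G_i$ a fixed ring that blocks exactly the times whose assignment falsifies the clause. Its modulus is the product of the clause's primes.

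Every assignment is encoded by some time, so Agent $i$ wins iff $\psi_i$ is satisfiable. The system is autonomous, and taking $W=\{0\}$ completes the reduction. ∎

## 7. Conclusion and Future Work

We have classified realizability, hidden realizability and verification in the circuit-based model for every finite gate set. The PSPACE lower bound of [RV26] for verification needs no negation. The EXPTIME lower bound for realizability needs only one, and cannot do without it unless PSPACE = EXPTIME. Below the monotone systems, the three basic gates give three different answers. Affine systems with hidden actions supply the one lower bound in the classification that, unless P = NP, requires many agents.

Our results use one gate set for all circuits in the input. A natural next step is to vary the gates of transitions, goals and strategies independently. Affine transitions with conjunctive goals are a first case to consider, since the states that miss a goal need not form a subspace and the proof of Lemma 4.2 no longer applies. The probabilistic extension proposed in [RV26] raises the same classification question.
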